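# Ellipsoids as Centroid Traps in Max-Combined Fuzzy Systems

Claude

*Autonomous unpublished manuscript*

***Abstract*—An additive fuzzy system keeps its output in the convex hull of the centroids of the fired sets. A system that combines the sets with maximum need not. We ask which convex fuzzy sets of bounded support in $R^p$ force it to. Under correlation-minimum encoding a shape does so if and only if its $\alpha$-cuts are symmetric about its centroid and, for $p\ge3$, are ellipsoids. Under correlation-product encoding with $p\ge2$ a shape does so if and only if its cuts are concentric dilates of one ellipsoid or it is a nonfuzzy symmetric set in the plane. In both cases we also find which shapes can share a rule base. We assume no smoothness. For $p\ge3$ every symmetric convex body other than an ellipsoid has three translates whose union has its centroid off the plane of their centers. For translates of symmetric bodies the worst ratio of escape distance to the radius of the set of centers, both in the norm of the body, grows linearly with $p$.**

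## I. Trapping the Centroid

A fuzzy system combines the then-part sets of its fired rules and emits the centroid of the result. Suppose it scales the sets by firing degrees $a_j$ and adds them. If the sets have volumes $V_j$ and centroids $c_j\in R^p$ then the output is

$$F=\frac{\sum_j a_jV_jc_j}{\sum_j a_jV_j}. \tag{1}$$

So the convex hull of the $c_j$ traps $F$. The output then obeys every convex constraint that the rules obey. If each rule recommends a probability vector or a feasible control then so does the system.

Kosko [9] based his approximation theorem on this trap and applied it one coordinate at a time. He noted that the centroid of a max envelope can escape. We ask the next question. *For which then-part sets can it never escape?*

The answer depends on the output dimension. With one shape and minimum encoding, symmetry is enough on the line and in the plane. From dimension three on only ellipsoids work. Section III gives the classification. Section IV shows that three rules expose a nonellipsoidal set. Section V finds how far the output can escape.

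Castro [4] showed that broad classes of nonadditive fuzzy systems are universal approximators. That says a good rule base exists but not where a given rule base puts its output. The closest results we know lie in convex geometry. Klee [8] and Garkavi [5] showed that Chebyshev centers can always be found in the convex hull only in normed planes and inner product spaces. Benítez, Fernández, and Soriano [2] and Pakhrou [11] proved three-point versions for medians and other centers. Those centers minimize a function of distances and the centroid of a union is not defined that way. Meyer, Reisner, and Schmuckenschläger [10] characterized ellipsoids by the volume of overlap of two translates. Shelley and Tartakovsky [14] characterized them among $C^4$ strictly convex bodies in $R^3$ by an inclusion-exclusion identity for unions of translates. We know of no earlier characterization by the centroid of such a union, even for smooth nonfuzzy sets.

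## II. Max-Combined Fuzzy Systems

A *convex body* is a compact convex set with nonempty interior. It is *symmetric* if $K=-K$. We write $h_K(w)=\max_{y\in K}w\cdot y$ for the support function of a compact set $K$.

A *shape* is a fuzzy set $B:R^p\to[0,1]$ with bounded support and centroid $0$ whose cuts $B^\alpha=\{B\ge\alpha\}$ are convex bodies for $0<\alpha<1$. A *vocabulary* $\mathcal B$ is a nonempty set of shapes. Rule $j$ has then-part set $B_j(y-c_j)$ with $B_j\in\mathcal B$ and *center* $c_j$. An input fires rules $1,\dots,m$ to degrees $a_j\in(0,1]$. Correlation-minimum and correlation-product encoding give the envelopes

$$G(y)=\max_j\ \min\big(a_j,B_j(y-c_j)\big), \tag{2}$$

$$G(y)=\max_j\ a_jB_j(y-c_j). \tag{3}$$

The output is $F=\int yG(y)\,dy\big/\int G(y)\,dy$.

The vocabulary *traps* if $F$ lies in the convex hull of the centers for all choices of $m$, $B_j$, $c_j$, and $a_j$. It is *flat* if $F$ always lies in their affine hull. A vocabulary that traps is flat. Since we can translate all the centers at once, flatness means that

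$$\int t(y)\,G(y)\,dy=0 \tag{4}$$

whenever the linear functional $t$ vanishes at every center.

Boxes already fail. Center three copies of the cube $[-1,1]^3$ at the unit vectors $e_1,e_2,e_3$ and fire them fully. Their union is the cube with one octant removed and three slabs of volume $4$ attached. It has volume $19$ and first moment $1/2+6$ in each coordinate. So $F=\frac{13}{38}(1,1,1)$. Each center is a probability vector but the coordinates of $F$ sum to $39/38$.

We will use three known tests for ellipsoids. None assumes smoothness.

- **(E1)** A planar convex body is an ellipse if in each direction the midpoints of its parallel chords lie on a line (Bertrand and Brunn, see [15]).
- **(E2)** A convex body in $R^p$ with $p\ge3$ is an ellipsoid if each of its hyperplane sections has a center of symmetry (Brunn's theorem in its general form, see [15]).
- **(E3)** A convex body $K\subset R^p$ with $0$ in its interior is an ellipsoid if its surface area measure has a density proportional to $h_K^{-p-1}$ (Petty [12] with Caffarelli's regularity theory [3], see [13, Sec. 10.5]).

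We need one more planar test. Alfonseca and Zawalski prove a test of this form in [1, Prop. 6.1]. We include a short proof that borrows the pencil identity from the classical converse of Abel's theorem.

*Lemma:* Let $K'\subsetneq K$ be planar convex bodies. Suppose each line through the interior of $K'$ cuts them in chords with the same midpoint. Then $K$ is an ellipse.

*Proof:* Write such a line as $y_2=s+\beta y_1$. Let $r_1,r_2$ and $r_3,r_4$ be the first coordinates of the ends of its chords in $K$ and $K'$. Each is locally Lipschitz in $(s,\beta)$. Each stays fixed when the line pivots about that end. So $\partial_\beta r_i=r_i\,\partial_s r_i$ almost everywhere. The sums $P_k=r_1^k+r_2^k-r_3^k-r_4^k$ thus obey

$$(k+1)\,\partial_\beta P_k=k\,\partial_sP_{k+1}.$$

Now $P_1=0$. So $P_2$ depends only on $\beta$ and then $P_3$ is affine in $s$. Write the two pairs of coordinates as $\bar r\pm d$ and $\bar r\pm d'$. Then $P_2=2(d^2-d'^2)$ and $P_3=3\bar rP_2$. So the midpoints are collinear whenever $P_2(\beta)\ne0$.

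Some point of $\partial K'$ lies in the interior of $K$ and has a unique tangent. Every other line through it meets the interior of $K'$ and has a longer chord in $K$ than in $K'$. So the midpoints are collinear in all but at most two directions, and by continuity in all. By (E1) we may take $K'$ to be a disk about $0$. Then the two ends of each chord of $K$ through the open disk have equal norm. So the norm is locally constant on $\partial K$ and $K$ is a disk. $\square$

## III. Shapes That Trap

Call a family of convex bodies *round* if all its members are dilates of one ellipsoid centered at $0$, or if $p=2$ and all its members equal one symmetric body. For $p=1$ an ellipsoid is an interval.

*Theorem 1:* (a) Let $p\ge1$ and use minimum encoding (2). Then $\mathcal B$ traps if and only if the family $\{B^\alpha:B\in\mathcal B\}$ is round for each $\alpha\in(0,1)$.

(b) Let $p\ge2$ and use product encoding (3). Then $\mathcal B$ traps if and only if the single family $\{B^\alpha:B\in\mathcal B,\ 0<\alpha<1\}$ is round.

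In both cases a vocabulary that does not trap is not even flat.

*Proof of sufficiency:* For all but finitely many $\alpha$ the $\alpha$-cut of $G$ is the union $U$ of the bodies $c_j+K_j$ with $a_j>\alpha$. Here $K_j=B_j^\alpha$ in (a) and $K_j=B_j^{\alpha/a_j}$ in (b). So the $K_j$ come from a round family. The output is a weighted mean of the centroids of the nonempty cuts. It suffices to show that each closed half-space that holds the centers holds the centroid of $U$. Move the origin so that the half-space is $\{t\ge0\}$ with $t$ linear. We must show that $\int_U t\ge0$.

For ellipsoids this is the usual reflection argument. Choose coordinates that make the $K_j$ balls. Reflection in $\{t=0\}$ maps $U\cap\{t<0\}$ into $U$.

Now let $p=2$ and $K_j=K=-K$. Take $t=y_2$. Fix $s>0$ such that $U$ has points at height $-s$. The chords of $K$ at heights $\pm s$ are negatives of each other. A horizontal shear makes them $[-d,d]\times\{\pm s\}$.

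Take any $y\in K$ with $y_2\le-s$. Then $|y_1|\le d$. Otherwise the segment from $y$ to the nearer end of the upper chord would cross height $-s$ outside the lower chord. So $(y_1,s)\in K$ and by convexity $y+(0,2s)\in K$. A point of $c_j+K$ at height $-s$ equals $c_j+y$ for such a $y$. So the slice of $U$ at height $s$ contains a translate of its slice at height $-s$. This gives $\int_Ut\ge0$.

*Proof of necessity:* We first reduce (a) to (b). Let $\mathcal B$ be flat under (2). Put the centers in the kernel of $t$ and fire all rules to degree $a$. Then (4) reads

$$\int_0^a\!\!\int_{U_\alpha}t(y)\,dy\,d\alpha=0,\qquad U_\alpha=\bigcup_j\,(c_j+B_j^\alpha). \tag{5}$$

The inner integral is left-continuous in $\alpha$ and so vanishes for every $\alpha\in(0,1)$. One rule shows that each cut has centroid $0$. This settles $p=1$. For $p\ge2$ fix $\alpha$ and take the indicators of the cuts $B^\alpha$ as a new vocabulary. Its envelopes (3) have cuts of the form $U_\alpha$. So it is flat under (3) and part (b) applies.

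From now on $p\ge2$ and $\mathcal B$ is flat under (3). The closed support of a shape is a convex body. Its interior contains $0$ and the shape is positive there.

*Step 1: The supports are dilates of one symmetric body.* The idea goes back to Hammer's work on diameters [7]. Let $B,B'\in\mathcal B$ have supports $K,K'$. Take $v\neq0$ in the interior of $K-K'$. Both the sum and the maximum of $B(y)$ and $B'(y-v)$ have first moment on the line $Rv$. So their minimum does too. The minimum has positive mass and lives on the convex set $K\cap(K'+v)$. So this set meets $Rv$. By compactness the same holds for $v$ on the boundary of $K-K'$.

Let $h_K$ and $h_{-K'}$ be differentiable at $w$ with gradients $y$ and $y'$. These are the unique support points with normal $w$. Put $v=y+y'$. Then $K\cap(K'+v)=\{y\}$. So $y$ is parallel to $v$ and thus to $y'$. Inner products with $w$ give $y/h_K(w)=y'/h_{-K'}(w)$. So the locally Lipschitz function $\log(h_K/h_{-K'})$ has zero gradient almost everywhere on the connected set $R^p\setminus\{0\}$. Thus $-K'$ is a dilate of $K$. The case $B'=B$ gives $K=-K$.

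*Step 2: Opposite slices of a shape match.* Fix $B$ with support $K$ and a linear functional $t\ne0$ with kernel $H$. Let $\mu$ be the signed measure $t(y)B(y)\,dy$. Its total mass is $0$.

For a finite set $S\subset H$ put $G(y)=\max_{c\in S}B(y-c)$. Add a rule with center $0$ and degree $\delta$. Subtract (4) for the old envelope from (4) for the new one to get $\int t\,(B-G/\delta)_+=0$. Let $\delta\downarrow0$. Then $\mu$ gives mass $0$ to the complement of $K+S$. These complements are closed under intersection. So $\mu$ vanishes on the $\sigma$-algebra $\Sigma$ that the sets $K+c$ with $c\in H$ generate.

Let $t(K)=[-s_1,s_1]$. For $|s|<s_1$ let the section $K_s=K\cap\{t=s\}$ have $(p-1)$-volume $A(s)$ and centroid $g(s)=-g(-s)$. Put $b(\xi,s)=B(g(s)+\xi)$ for $\xi\in H$.

For $y$ in the interior of $K$ the set $Z(y)=K_{t(y)}-y$ is a convex body in $H$. A point $c\in H$ lies in $Z(y)$ just when $y\in K-c$. The points of ever finer lattices that fall in $Z(y)$ give its volume and centroid in the limit. So $A(t(y))$ and $y-g(t(y))$ are $\Sigma$-measurable on the interior of $K$. Thus every bounded Borel function $\varphi$ obeys

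$$\int_{-s_1}^{s_1}\!\int_H s\,\varphi(A(s),\xi)\,b(\xi,s)\,d\xi\,ds=0 .$$

The Brunn–Minkowski theorem makes the even function $A^{1/(p-1)}$ concave. So for some $s_0\in[0,s_1]$ the function $A$ is constant for $|s|<s_0$ and strictly decreasing on $[s_0,s_1)$. Off the plateau $A(s)$ determines $|s|$. We get

$$b(\xi,s)=b(\xi,-s) \tag{6}$$

for almost all $(\xi,s)$ with $|s|>s_0$. The plateau gives

$$\int_{-s_0}^{s_0}s\,b(\xi,s)\,ds=0\quad\text{for almost all }\xi. \tag{7}$$

*Step 3: The case $p\ge3$ and the case of an ellipse.* Compare the supports of the two sides of (6). For almost all $s$ with $|s|>s_0$ they give $K_s-g(s)=-(K_s-g(s))$. On the plateau the equality case of Brunn–Minkowski makes $K_s$ a translate of the symmetric section $K_0$. By continuity every section through the interior has a center of symmetry. So (E2) makes $K$ an ellipsoid if $p\ge3$.

Suppose $K$ is an ellipsoid with $p\ge2$. Choose coordinates that make it a ball. Then $s_0=0$ and (6) says that each reflection through a hyperplane that holds $0$ fixes $B$ almost everywhere. So every cut of $B$ is a ball about $0$. By Step 1 the same coordinates serve for all shapes in $\mathcal B$. So the cuts form a round family.

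*Step 4: If $p=2$ and $K$ is not an ellipse then $B$ is the indicator of $K$.* We first extend (6) to the plateau. Suppose $s_0>0$ for some $t$. Then $K\cap\{|t|\le s_0\}$ is a parallelogram with two sides on maximal segments $\pm I$ of $\partial K$. Choose coordinates with $I=\{1\}\times[-1,1]$. Our $t$ is then a multiple of one of the functionals $y_2-\beta y_1$ with $|\beta|<1$.

For each of these functionals the plateau consists of the lines that meet both $I$ and $-I$. So $s_0=1-|\beta|$ and (7) reads

$$J(\beta)=\int_{|s|\le1-|\beta|}s\,B(z,s+\beta z)\,ds=0 .$$

For almost all $z\in(-1,1)$ this holds for all rational $\beta$ and so by continuity for all $\beta\in(-1,1)$. Fix such a $z\ne0$. The function $f=B(z,\cdot)$ is unimodal on $(-1,1)$. Let it have mean $\bar f$ and limits $f_\pm$ at $\pm1$. The two one-sided derivatives of $J$ at $0$ give

$$-2z\bar f-(1-z)f_++(1+z)f_-=0,$$

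$$2z\bar f-(1+z)f_++(1-z)f_-=0 .$$

So $f_+=f_-=\bar f$. Since $f\ge\min(f_+,f_-)$ it is constant almost everywhere. So almost everywhere on the square $[-1,1]^2$ the shape depends only on $y_1$. This gives (6) on the plateau.

Now (6) holds almost everywhere for every $t$. Apply it to a cut $K'=B^\alpha$. For almost all $s$ the sets $K'_s-g(s)$ and $K'_{-s}+g(s)$ agree up to length zero. So $t(K')$ is a symmetric interval for every $t$ and thus $K'=-K'$. Then $K'_s-g(s)$ is symmetric about $0$. By continuity each line through the interior of $K'$ cuts $K'$ and $K$ in chords with the same midpoint. The lemma forces $K'=K$ for every $\alpha$.

*Step 5: Two sizes force an ellipse.* Only one case remains. It has $p=2$ and a vocabulary that holds the indicators of both $K$ and $\lambda K$ with $0<\lambda<1$. We show that $K$ is then an ellipse after all.

Make any given direction horizontal. Write the chord of $K$ at height $s$ as $[-r(-s),r(s)]$ with $r$ concave. Put

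$$U=K+[-L,0]e_1,\qquad U'=\lambda K+[d,d+L]e_1 .$$

Up to null sets $U$, $U'$, and $U\cup U'$ are increasing limits of finite unions with centers on the horizontal axis. So $y_2$ integrates to zero over each of them and thus over $U\cap U'$. For large $L$ this says that

$$\int_{|s|<\lambda s_1}s\,\big(f(s)-d\big)_+\,ds=0,\qquad f(s)=r(s)+\lambda r(-s/\lambda).$$

Take the right derivative in $d$. The set $\{f>d\}$ is an interval because $f$ is concave, and it has first moment zero for every real $d$. So $f$ is even.

The chord midpoint $\bar r(s)=(r(s)-r(-s))/2$ thus obeys $\bar r(\lambda s)=\lambda\bar r(s)$ for $|s|<s_1$. Iteration gives

$$\frac{\bar r(s)}{s}=\lim_{k\to\infty}\frac{\bar r(\lambda^ks)}{\lambda^ks}=\frac{r'(0+)+r'(0-)}2 .$$

So the midpoints lie on a line and (E1) applies. $\square$

A vocabulary that traps restores the key step of Kosko's proof. Suppose the rules sample a function $f$ at points $x_j$ so that $c_j=f(x_j)$. Then in any norm $\|F(x)-f(x)\|$ is at most the largest $\|f(x_j)-f(x)\|$ among the fired rules. The width of the then-part sets does not matter.

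The two encodings differ. The pyramid $(1-\max(|y_1|,|y_2|))_+$ traps under (2) but not under (3). Its analog in $R^3$ traps under neither. Part (a) and the sufficiency half of (b) used bounded support only to make $(1+|y|)B$ integrable. So Gaussian sets with proportional covariance matrices trap under both encodings.

Part (b) fails for $p=1$. There any single log-concave shape traps under (3), such as a lopsided triangle or trapezoid. Order the centers from left to right and add the rules one at a time. By log-concavity rule $k$ adds to the envelope a nondecreasing function times $B(y-c_k)$. So the added mass has centroid at least $c_k\ge c_1$. This gives $F\ge c_1$ and the mirror argument gives $F\le c_m$.

## IV. Three Rules Detect a Nonellipsoid

The proof above fires arbitrarily many rules at once. A working system fires only a few. Two rules with one symmetric shape always trap under (2), because each cut of the envelope is symmetric about $c_1$ or $c_2$ or their midpoint. The next theorem shows that three rules break the trap even when their centers nearly coincide.

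*Theorem 2:* Let $p\ge3$ and let $K$ be a symmetric convex body that is not an ellipsoid. Then there are points $c_1,c_2,c_3$ and a constant $\eta>0$ such that for all small $\varepsilon>0$ the centroid of $\bigcup_j(K+\varepsilon c_j)$ lies at distance at least $\eta\varepsilon$ from the affine hull of the $\varepsilon c_j$.

*Proof:* Let $n=n(y)$ be the outer unit normal and $dy$ the surface measure on $\partial K$. For continuous $\varphi$ on the unit sphere put

$$M(\varphi)=\int_{\partial K}\varphi(n)\,y\,dy .$$

Each finite set $S$ obeys the first variation formula

$$\int_{K+\varepsilon S}y\,dy=\varepsilon M(h_S)+o(\varepsilon). \tag{8}$$

To check it let $\rho$ be the radial function of $K$ and put $y=\rho(\theta)\theta$. For small $\varepsilon$ the set $K+\varepsilon S$ is star-shaped about $0$. Its radial function differs from $\rho$ by $O(\varepsilon)$ uniformly. For almost all $\theta$ it equals $\rho\,(1+\varepsilon h_S(n)/(y\cdot n))+o(\varepsilon)$. Polar coordinates and $\rho^p\,d\theta=(y\cdot n)\,dy$ give (8).

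Suppose the conclusion fails. Then $M(h_S)\in P$ whenever $P$ is a two-dimensional subspace and $S\subset P$ has at most three points. We show that $K$ is an ellipsoid.

Every convex polygon is a Minkowski sum of triangles and segments. Differences of support functions of polygons are dense in the continuous functions on the circle [13]. So $M(\varphi)\in P$ for each continuous $\varphi$ that is positively homogeneous of degree one and depends only on the projection onto $P$.

*Step 1: A map that is linear up to radial terms.* Put $\ell(s)=s\log|s|$ with $\ell(0)=0$ and define the continuous map

$$N(\xi)=\int_{\partial K}\ell(n\cdot\xi)\,y\,dy .$$

The function $\ell(n\cdot\xi)+\ell(n\cdot\zeta)-\ell(n\cdot(\xi+\zeta))$ is homogeneous of degree one in $n$. So $N(\xi)+N(\zeta)-N(\xi+\zeta)\in P$ for $\xi,\zeta\in P$. Thus for each $u\ne0$

$$\xi\mapsto u\cdot N(\xi)\ \text{ is linear on }u^\perp. \tag{9}$$

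We claim that $N$ differs from a linear map by a vector parallel to $\xi$. Property (9) survives if we subtract a linear map. So while proving the claim we assume that $N(e_i)=0$ for all $i$.

Let $\xi$ have no zero coordinate. Use (9) with $u=\xi_je_i-\xi_ie_j$. The space $u^\perp$ is spanned by $\xi_ie_i+\xi_je_j$ and the other unit vectors. So

$$\frac{N_i(\xi)}{\xi_i}-\frac{N_j(\xi)}{\xi_j}=f_{ij}(\xi_i/\xi_j)$$

for a continuous function $f_{ij}$ on $R\setminus\{0\}$. Distinct indices give $f_{ij}(a)+f_{jk}(b)=f_{ik}(ab)$. The cases $a=1$ and $b=1$ show that all the functions $f_{ij}-f_{ij}(1)$ coincide. Their common value is continuous and turns products into sums. So it is $\kappa\log|a|$ for a constant $\kappa$. With $d_i=N_i(1,\dots,1)$ we get

$$N_i(\xi)=d_i\xi_i+\kappa\,\ell(\xi_i)+\omega(\xi)\,\xi_i$$

for a scalar $\omega(\xi)$.

Now use (9) with $u=(1,\dots,1)$. By continuity $\kappa\sum_i\ell(\xi_i)$ is linear on all of $u^\perp$. It vanishes at $e_1-e_2$ and $e_1-e_3$ and equals $2\kappa\log2$ at their sum. So $\kappa=0$. This proves the claim on a dense set. By continuity the original map $N$ has the property that $\xi\wedge N(\xi)$ is a quadratic polynomial in $\xi$.

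*Step 2: A curl vanishes.* For $C^1$ functions $\psi$ that are positively homogeneous of degree two put

$$T(\psi)=\int_{\partial K}\nabla\psi(n)\wedge y\,dy .$$

We show that $T=0$. Sums of spherical harmonics are dense in $C^1$ of the sphere. So take $\psi(w)=|w|^2Y(w/|w|)$ with $Y$ a harmonic of degree $k$.

For odd $k$ the gradient is even and $K=-K$ gives $T(\psi)=0$. For $k=0$ or $2$ we have $\nabla\psi(w)=Qw$ with $Q$ symmetric. The divergence theorem gives $T(\psi)=\operatorname{vol}(K)\sum_iQe_i\wedge e_i=0$.

For even $k\ge4$ the harmonic $Y$ is orthogonal to quadratic polynomials. So

$$\tilde\psi(w)=\int_{|\xi|=1}(w\cdot\xi)^2\log|w\cdot\xi|\;Y(\xi)\,d\xi$$

is homogeneous of degree two and has gradient $2\int\ell(w\cdot\xi)\,\xi\,Y(\xi)\,d\xi$. Step 1 then gives

$$T(\tilde\psi)=2\int_{|\xi|=1}\xi\wedge N(\xi)\;Y(\xi)\,d\xi=0 .$$

The Funk–Hecke theorem [6] gives $\tilde\psi=\lambda_k\psi$. We must check that $\lambda_k\ne0$. For $\gamma>k$ the Rodrigues formula and $k$ integrations by parts show that the kernel $|s|^\gamma$ has multiplier

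$$C\,\gamma(\gamma-1)\cdots(\gamma-k+1)\,\frac{\Gamma((\gamma-k+1)/2)}{\Gamma((\gamma+k+p)/2)}$$

with $C\ne0$ free of $\gamma$. The formula continues analytically to $\gamma>-1$ and $\lambda_k$ is its derivative at $\gamma=2$. There the polynomial factor has a simple zero. Both gamma factors are finite and nonzero because $k$ is even. So $\lambda_k\ne0$.

*Step 3: The surface area measure.* Define a measure $\nu$ and a vector measure $X$ on $R^p\setminus\{0\}$ by

$$\langle\nu,\Psi\rangle=\int_0^\infty\!\!\int_{\partial K}\Psi(rn)\,dy\,\frac{dr}{r^2},\qquad \langle X,\Psi\rangle=\int_0^\infty\!\!\int_{\partial K}\Psi(rn)\,y\,dy\,\frac{dr}{r^2}.$$

As distributions both are homogeneous of degree $-p-1$. Also $w\cdot X=h\nu$ with $h=h_K$. For a test function $\Psi$ apply Step 2 to $\psi(w)=\int_0^\infty\Psi(rw)r^{-3}dr$. This gives $\partial_iX_j=\partial_jX_i$. Euler's identity then gives

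$$\partial_i(h\nu)=X_i+\sum_jw_j\,\partial_jX_i=-pX_i. \tag{10}$$

A measure whose gradient is a measure has a locally integrable density. So $\nu$ has one. For almost all $w$ the only boundary point with normal $w$ is $\nabla h(w)$. So $X=\nu\nabla h$. Then (10) puts $h\nu$ in $W^{1,1}_{\rm loc}$ and gives $\nabla(h^{p+1}\nu)=0$. Thus $\nu$ has density proportional to $h^{-p-1}$. In polar coordinates the surface area measure of $K$ does too. By (E3) the body is an ellipsoid. $\square$

So for $p\ge3$ a single shape that fails to trap under (2) already fails with at most three rules fired to one degree. For if it never failed that way then (5) would pass the same property to each cut. One rule would center the cut. Two rules would make it symmetric by Step 1 of Theorem 1. Three rules would make it an ellipsoid.

For a ball the vector $M(h_S)/\operatorname{vol}(K)$ is the classical Steiner point of the convex hull of $S$ [13]. The proof shows that for $p\ge3$ this point leaves the plane of some triangle once we replace the ball with any symmetric body that is not an ellipsoid.

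## V. How Far the Centroid Escapes

Take one nonfuzzy symmetric shape $K$. The two encodings then agree. Measure distance in the norm $\|\cdot\|$ whose unit ball is $K$. This makes the question independent of the units of the outputs.

*Theorem 3:* Let $p\ge3$. If the centers lie in a translate of $rK$ then the output lies within $3pr$ of their convex hull. For each $p\ge3$ there are a symmetric polytope $K$, a radius $r>0$, and three centers in $rK$ whose fully fired rules put the output at least $(p-1)r/33$ from their affine hull.

*Proof:* The output is a mean of the centroids of the cuts of $G$. So for the upper bound it suffices to treat one union $U$ with centers in $rK$ and centroid $F$. Always $F$ lies within distance $1$ of the hull. So let $r\le1/p$. The moment of $U$ is minus that of $(1+r)K\setminus U$, and $\operatorname{vol}U\ge\operatorname{vol}K$. Thus

$$\|F\|\le(1+r)\big((1+r)^p-1\big)\le\tfrac43(e-1)\,pr .$$

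The distance to the hull is at most $\|F\|+r\le3pr$.

For the lower bound put $q=p-3$ and $b=1/(q+1)$. Write $y=(w,z)\in R^3\times R^q$ and $\sigma=w_1+w_2+w_3$. Let

$$K=\{\,\|w\|_\infty+\|z\|_\infty\le1,\ \ |\sigma|\le b\,\}.$$

Use the centers $\varepsilon\,(e_i-\frac13(1,1,1),\,0)$ for $i=1,2,3$. They have norm $r=2\varepsilon/3$ and lie in $\{\sigma=0\}$. So the distance from $F$ to their affine hull is at least $\sigma(F)/b$.

Fix $z$ and $\sigma$ and put $\rho=1-\|z\|_\infty$. In the coordinates $(w_1,w_2)$ the slice of $K$ is a polygon of area at most $3\rho^2$. Its side on $w_i=\pm\rho$ has coordinate length $L_\pm=(2\rho-|\sigma\mp\rho|)_+$. The union moves these sides out by $2\varepsilon/3$ and $\varepsilon/3$. So the area grows by $\varepsilon(2L_++L_-)+o(\varepsilon)$, and the growth is uniformly $O(\varepsilon)$.

A change in the sign of $\sigma$ swaps $L_+$ and $L_-$. So the $\sigma$-moment of the union is

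$$\varepsilon\int\!\!\int_0^b\sigma\,(L_+-L_-)\,d\sigma\,dz+o(\varepsilon).$$

The integrand is nonnegative and equals $2\sigma^2$ when $\rho\ge b$. So the double integral is at least $\frac23b^3\,2^q(1-b)^q$, where $0^0=1$. Also

$$\operatorname{vol}K\le6b\int\rho^2\,dz=\frac{12\,b\,2^q}{(q+1)(q+2)} .$$

Since $(1-b)^q\ge1/e$ we get

$$\liminf_{\varepsilon\downarrow0}\frac{\sigma(F)}{b\,r}\ge\frac{q+2}{12e}>\frac{p-1}{33}.\qquad\square$$

So in high dimension three rules can almost agree while the output misses all three by many times their disagreement.

## VI. Conclusion

The sum (1) respects convex constraints whatever the shapes of the sets. The maximum respects them only for special shapes. Under minimum encoding symmetry suffices for one shape with one or two outputs. With three or more outputs the cuts must be ellipsoids. This rules out the boxes that come from joining scalar fuzzy sets with minimum.

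Two cases of product encoding remain open here. We gave only sufficient conditions for scalar outputs and for shapes with unbounded support.
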